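\documentclass[oneside]{amsart}

\usepackage{amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\proj}{proj}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sZ}{\mathsf{Z}}
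\newcommand{\cK}{\bar{\mathsf{K}}}
\newcommand{\ip}[2]{\left\langle #1 \,\middle|\, #2 \right\rangle}

\begin{document}

\title[The exact Carath\'eodory number of a homogeneous cone]
{The exact Carath\'eodory number of a homogeneous convex cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Homogeneous cone; Carath\'eodory number; spectrahedral
representation; barrier parameter}
\subjclass[2020]{90C25; 52A20; 68Q17}

\begin{abstract}
Chua characterized the homogeneous convex cones whose Carath\'eodory number
$\kappa$ equals their rank $r$. We determine $\kappa$ for every homogeneous
convex cone and for its dual, at every point, from the dimensions of the
blocks in a spectrahedral representation. The formula shows that a gap
$r-\kappa\ge g$ is always witnessed by a face whose rank is bounded in terms
of $g$. It gives $r\le\kappa(1+\ln(N/\kappa))$ in dimension $N$, which is
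optimal up to a constant factor. It also shows that deciding whether
$\kappa\ge k$ is $\Sigma_2^p$-complete. Finally, if the dual cone has
Carath\'eodory number $\kappa^*$, then the cone has a selfdual face of rank
at least $r-2(r-\kappa)-2(r-\kappa^*)$, and this bound is sharp.
\end{abstract}

\maketitle

\section{Introduction}

Let $\sK$ be an open convex cone that contains no line, in a
finite-dimensional real vector space. It is called homogeneous if any of its
points can be carried to any other by a linear automorphism of $\sK$. Each
point $x$ of the closure $\cK$ is a sum of generators of extreme rays. The
least number of terms in such a sum is the Carath\'eodory number
$\kappa_{\cK}(x)$, and its largest value over $\cK$ is the Carath\'eodory
number $\kappa_{\cK}$ of the cone.

G\"uler and Tun\c{c}el \cite{GulTun98} identified the optimal parameter of a
self-concordant barrier for $\sK$ with the rank $r$ of $\sK$. They proved
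that $\kappa_{\cK}\le r$, with equality for selfdual cones; related results
are in \cite{ItoLou17,TruTun04,TunXu01}. Chua \cite[Theorem~4.3]{Chua25}
found all cases of equality. His criterion uses Ishi's representation of
$\sK$ by block matrices whose $(i,j)$-th block ranges over a space of
dimension $d_{ij}$. It states that $\kappa_{\cK}=r$ if and only if
\begin{equation}\label{eq:Chua}
d_{ik}=d_{jk}\quad\text{whenever } i<j<k \text{ and } d_{ij}\ne0 .
\end{equation}
When \eqref{eq:Chua} fails, the criterion yields only $\kappa_{\cK}\le r-1$.

Our main result, Theorem~\ref{thm:main}, gives the value in all cases. With
$d_{ii}=1$ and $d_{ij}=0$ for $i>j$, it reads
\begin{equation}\label{eq:intro}
\kappa_{\cK}=\max_{\sB\subseteq\{1,\dotsc,r\}}\ \min\Bigl\{\sum_{i\in\sB}m_i
\ \Big|\ m\in\mathbb{Z}_{\ge0}^{\sB},\quad
\sum_{i\in\sB}(m_i-1)\,d_{ij}\ge0\ \ \forall j\in\sB\Bigr\}.
\end{equation}
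The inner minimum is the Carath\'eodory number on the orbit indexed by
$\sB$. We show that it is also the least number of parts in a partition of
$\sB$ such that the rows of $(d_{ij})$ in each part add up to at most a
single row indexed by $\sB$. Transposing $(d_{ij})$ gives the dual cone.

The formula has several consequences. Condition \eqref{eq:Chua} says that a
positive gap $r-\kappa_{\cK}$ can be seen on a face of rank $3$; we extend
this to gaps of every size (Theorem~\ref{thm:gap}). We prove a converse of
the G\"uler--Tun\c{c}el inequality (Theorem~\ref{thm:dimension}), so that
\[
\kappa_{\cK}\le r\le
\kappa_{\cK}\Bigl(1+\ln\frac{\dim\sK}{\kappa_{\cK}}\Bigr).
\]
The logarithm is needed, as there are cones of every rank $r\ge2$ with
Carath\'eodory number $2$; their least dimension is exactly
$3\cdot2^{r-2}-1$. We also show that deciding whether $\kappa_{\cK}\ge k$ is
$\Sigma_2^p$-complete (Theorem~\ref{thm:complexity}). In this sense, the
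alternation of maximum and minimum in \eqref{eq:intro} is unavoidable unless
the polynomial hierarchy collapses.

Chua deduced from his criterion that $\sK$ is selfdual exactly when the gaps
of the cone and of its dual both vanish. We make this quantitative: if the
gaps are $g$ and $g^*$, then there is a selfdual face of rank at least
$r-2(g+g^*)$, and this is best possible for every pair $(g,g^*)$
(Theorem~\ref{thm:selfdual}).

Apart from \cite{Chua25}, the closest earlier work concerns Riesz measures.
Graczyk and Ishi \cite{GraIshi14}, building on \cite{Gin64,Ishi00}, showed
that the image of a homogeneous quadratic map into $\cK$ is the closure of
one orbit, which is determined by dimension data. Nakashima \cite{Nak20}
gave an algebraic proof by successive orthogonal decompositions. The
inequalities in \eqref{eq:intro} are Gindikin's conditions for the
corresponding Riesz measure to have a density, and the case
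$\sN=\{1,\dotsc,r\}$ of Proposition~\ref{prop:frames} below can be read off
from these works. We prove that proposition directly. To our knowledge, its
use for Carath\'eodory numbers, the partition formula and the consequences
listed above are new.

\subsection{Organization}

Section~\ref{sec:representations} recalls Ishi's representation and the
known description of faces, and sets up a family of examples.
Section~\ref{sec:inequalities} relates decompositions of diagonal matrices
to inequalities among the $d_{ij}$. Section~\ref{sec:numbers} contains the
main theorem and the results on gaps, dimension and complexity.
Section~\ref{sec:applications} treats selfdual faces and the duals of sparse
spectrahedral cones.

\subsection{Notations and conventions}

Our notation is close to that of \cite{Chua25}. We write
$[r]=\{1,\dotsc,r\}$. The symmetric, positive semidefinite and positive
definite real matrices of order $n$ form the sets $\bS^n$, $\bS^n_+$ and
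$\bS^n_{++}$. Spaces of matrices carry the inner product
$\ip{X}{Y}=\trace(X^\top Y)$ and its norm, and $\proj_{\bV}$ is the
orthogonal projection onto $\bV$. The closed dual cone of $\sK$ in its
linear span is $\cK^*$, with interior $\sK^*$. Selfdual means selfdual for
some inner product. Vectors are compared entrywise. The face $\{0\}$ has
rank $0$ and Carath\'eodory number $0$, and counts as selfdual.

\section{Spectrahedral representations and facial structure}
\label{sec:representations}

Let $n=n_1+\dotsb+n_r$ with positive integers $n_i$. Let
$\bV_{ij}\subseteq\bR^{n_i\times n_j}$ be linear subspaces with
$\bV_{ii}=\bR I_{n_i}$ and $\bV_{ij}=\{0\}$ for $i>j$. Denote by $\bV$ the
space of symmetric block matrices $X$ with $X_{ij}\in\bV_{ij}$ for $i\le j$.
Consider the conditions
\begin{enumerate}[label={[V\arabic*]}]
\item\label{V1} $AB\in\bV_{ik}$ for $A\in\bV_{ij}$, $B\in\bV_{jk}$ and
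$i\le j\le k$;
\item\label{V2} $A^\top B\in\bV_{jk}$ for $A\in\bV_{ij}$, $B\in\bV_{ik}$ and
$i\le j<k$;
\item\label{V3} $A^\top A\in\bR I_{n_j}$ for $A\in\bV_{ij}$ and $i\le j$.
\end{enumerate}

\begin{theorem}[Ishi \cite{Ishi15}; see also {\cite[\S2]{Chua25}}]
Under \ref{V1}--\ref{V3}, the cone $\bS^n_{++}\cap\bV$ is homogeneous of rank
$r$. Up to linear isomorphism, all homogeneous convex cones arise in this
way.
\end{theorem}

From now on $\sK=\bS^n_{++}\cap\bV$ is such an \emph{Ishi representation},
so that $\cK=\bS^n_+\cap\bV$ and $\cK^*=\proj_{\bV}\bS^n_+$. We put
$d_{ij}=\dim\bV_{ij}$. The \emph{dimension matrix} $D=(d_{ij})$ is upper
triangular with unit diagonal. Its $i$-th row is $d_{i\bullet}$ and its
$j$-th column is $d_{\bullet j}$.

\subsection{Faces and extreme rays}

Let $\bT$ be the space of block matrices $T$ with $T_{ij}\in\bV_{ij}$ for
all $i,j$, and let $\bT_{++}$ consist of those with positive diagonal. For
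$\sB\subseteq[r]$, let $\bV^{\sB}$ consist of the matrices in $\bV$ whose
blocks vanish outside $\sB\times\sB$. Put $I^{\sB}=\proj_{\bV^{\sB}}I_n$ and
\begin{align*}
\sF_{\sB}&=\bS^n_+\cap\bV^{\sB}, &
\sO_{\sB}&=\{T^\top I^{\sB}T\mid T\in\bT_{++}\},\\
\sF^*_{\sB}&=\proj_{\bV^{\sB}}\bS^n_+, &
\sO^*_{\sB}&=\{\proj_{\bV}(TI^{\sB}T^\top)\mid T\in\bT_{++}\}.
\end{align*}
The following facts are proved in \cite[\S\S2--3]{Chua25}; see also
\cite{GouItoLou25,Ishi00}.

\begin{proposition}\label{prop:faces}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The set $\bT_{++}$ is a group. It acts by linear automorphisms on
$\cK$ through $X\mapsto T^\top XT$, and on $\cK^*$ through
$Y\mapsto\proj_{\bV}(TYT^\top)$.
\item The faces of $\cK$ and of $\cK^*$ are the images under these actions
of the cones $\sF_{\sB}$ and $\sF^*_{\sB}$, respectively.
\item The cones $\sF_{\sB}$ and $\sF^*_{\sB}$ are dual to each other in
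$\bV^{\sB}$. Their interiors in $\bV^{\sB}$ contain $I^{\sB}$, lie in
$\sO_{\sB}$ and $\sO^*_{\sB}$ respectively, and are homogeneous of rank
$|\sB|$. The blocks indexed by $\sB\times\sB$ form an Ishi representation of
the interior of $\sF_{\sB}$.
\end{enumerate}
\end{proposition}

By the rank of a face we mean the rank of its relative interior. The
proposition shows that the orbits $\sO_{\sB}$ cover $\cK$ and that the
generators of extreme rays are the elements of
$\sO_{\{1\}},\dotsc,\sO_{\{r\}}$. The same holds for the dual cone.

Let $\bT_{i\bullet}$ be the space of block rows $R=(R_1\ \cdots\ R_r)$ with
$R_j\in\bV_{ij}$, and $\bT_{\bullet j}$ the space of block columns $C$ with
blocks $C_i\in\bV_{ij}$. By \ref{V2} and \ref{V3}, $R^\top R\in\bV$ for all
$R\in\bT_{i\bullet}$. Since the signs of $R$ and $C$ do not matter,
\begin{equation}\label{eq:rays}
\begin{aligned}
\sO_{\{i\}}&=\{R^\top R\mid R\in\bT_{i\bullet},\ R_i\ne0\},\\
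\sO^*_{\{j\}}&=\{\proj_{\bV}(CC^\top)\mid C\in\bT_{\bullet j},\ C_j\ne0\}.
\end{aligned}
\end{equation}

\subsection{Cones from directed graphs}

Most of our examples come from the regular representation of a path algebra.

\begin{proposition}\label{prop:paths}
Let $Q$ be a directed graph on $[r]$ in which every arc $i\to j$ has $i<j$.
There is an Ishi representation $\sK_Q$ in which $d_{ij}$ is the number of
directed paths from $i$ to $j$, and $n_i$ is the number of directed paths
starting at $i$. Paths of length zero are counted.
\end{proposition}

\begin{proof}
Index the standard basis $(e_w)$ of $\bR^{n_i}$ by the paths $w$ starting at
$i$. For a path $p$ from $i$ to $j$, define $E_p\in\bR^{n_i\times n_j}$ by
$E_pe_w=e_{pw}$, where $pw$ is the concatenation. Let $\bV_{ij}$ be the span
of these matrices. Then $E_pE_q=E_{pq}$, which gives \ref{V1}.

Let $p$ and $q$ start at $i$ and end at $j$ and $k$, with $j\le k$. The
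$(w,u)$-th entry of $E_p^\top E_q$ is $1$ if $pw=qu$ and $0$ otherwise.
Vertices increase along paths, so $pw=qu$ forces $q=pq'$ for a path $q'$
from $j$ to $k$. Hence $E_p^\top E_q=E_{q'}$ if $q=pq'$, and
$E_p^\top E_q=0$ if $p$ is not an initial segment of $q$. For $j<k$ this
gives \ref{V2}. For $j=k$ the product is $I_{n_j}$ if $p=q$ and zero
otherwise, which gives \ref{V3} and the linear independence of the $E_p$.
\end{proof}

\section{Inequalities for the dimension matrix}
\label{sec:inequalities}

We first drop the requirements $R_i\ne0$ and $C_j\ne0$ in \eqref{eq:rays}.
Decomposing $I^{\sN}$ then amounts to finding an orthonormal family of block
vectors, and a dimension count decides whether one exists; cf.\@
\cite{GraIshi14,Nak20}.

\begin{proposition}\label{prop:frames}
For $\sN\subseteq[r]$ and indices $t_1,\dotsc,t_k\in[r]$, not necessarily
distinct, the following are equivalent.
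\begin{enumerate}[label=(\alph*)]
\item $I^{\sN}=\sum_{a=1}^kR(a)^\top R(a)$ for some
$R(a)\in\bT_{t_a\bullet}$.
\item $\sum_{a=1}^kd_{t_aj}\ge\sum_{i\in\sN}d_{ij}$ for all $j\in[r]$.
\item $\sum_{a=1}^kd_{t_aj}\ge\sum_{i\in\sN}d_{ij}$ for all $j\in\sN$.
\end{enumerate}
Dually, the following are equivalent.
\begin{enumerate}[label=(\alph*$'$)]
\item $I^{\sN}=\sum_{a=1}^k\proj_{\bV}(C(a)C(a)^\top)$ for some
$C(a)\in\bT_{\bullet t_a}$.
\item $\sum_{a=1}^kd_{it_a}\ge\sum_{j\in\sN}d_{ij}$ for all $i\in[r]$.
\item $\sum_{a=1}^kd_{it_a}\ge\sum_{j\in\sN}d_{ij}$ for all $i\in\sN$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\bM_j$ be the space of matrices obtained by stacking elements of
$\bV_{t_1j},\dotsc,\bV_{t_kj}$ vertically. Its dimension is
$\sum_ad_{t_aj}$. For $i<j$, $U\in\bM_i$, $U'\in\bM_j$ and $A\in\bV_{ij}$,
the conditions \ref{V1}--\ref{V3} give
\begin{equation}\label{eq:module}
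UA\in\bM_j\quad\text{and}\quad U^\top U'\in\bV_{ij},
\end{equation}
and they give $U^\top U\in\bR I_{n_i}$ for every $i$ and every $U\in\bM_i$.
Stacking the $R(a)$ turns (a) into the existence of a matrix
$W=(W_1\ \cdots\ W_r)$ with $W_j\in\bM_j$ and $W^\top W=I^{\sN}$.

Suppose that $W$ exists, and fix $j\in[r]$. The block columns
$C\in\bT_{\bullet j}$ with $C_i=0$ for $i\notin\sN$ form a space of
dimension $\sum_{i\in\sN}d_{ij}$. For such $C$ we have
$WC=\sum_{i\le j}W_iC_i\in\bM_j$ and
\[
\|WC\|^2=\trace(C^\top I^{\sN}C)=\|C\|^2 .
\]
So this space embeds in $\bM_j$, which proves (b). Clearly (b) implies (c).

Assume (c). Put $W_j=0$ for $j\notin\sN$, and choose $W_j$ for $j\in\sN$ in
increasing order. By \eqref{eq:module}, the equations $W_i^\top U=0$ for
$i\in\sN$, $i<j$, impose at most
\[
\sum_{i\in\sN,\ i<j}d_{ij}=\sum_{i\in\sN}d_{ij}-1<\dim\bM_j
\]
linear conditions on $U\in\bM_j$. They have a nonzero solution $U$, and
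$U^\top U$ is a positive multiple of $I_{n_j}$. Scale $U$ to obtain $W_j$
with $W_j^\top W_j=I_{n_j}$. At the end, $W^\top W=I^{\sN}$.

For the dual statement, let $\bM'_i$ be the space of matrices obtained by
placing elements of $\bV_{it_1},\dotsc,\bV_{it_k}$ side by side. Its
dimension is $\sum_ad_{it_a}$, and $\bV_{ij}\bM'_j\subseteq\bM'_i$ by
\ref{V1}. Statement (a$'$) asks for a matrix $Z$ with block rows
$Z_i\in\bM'_i$ and $\proj_{\bV}(ZZ^\top)=I^{\sN}$. Given such a $Z$, let
$R\in\bT_{i\bullet}$ have $R_j=0$ for $j\notin\sN$. Then $RZ\in\bM'_i$ and,
since $R^\top R\in\bV$,
\[
\|RZ\|^2=\ip{R^\top R}{ZZ^\top}=\ip{R^\top R}{I^{\sN}}=\|R\|^2 .
\]
This proves (b$'$), which implies (c$'$).

Assume (c$'$). Put $Z_i=0$ for $i\notin\sN$, and treat $i\in\sN$ in
decreasing order. The subspaces $\bV_{ij}Z_j$ with $j\in\sN$, $j>i$, have
total dimension less than $\dim\bM'_i$. Choose $Z_i\in\bM'_i$ orthogonal to
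all of them, with $\|Z_i\|^2=n_i$. Then $Z_iZ_i^\top$ projects to $I_{n_i}$
in $\bV_{ii}$. For $j>i$ and $A\in\bV_{ij}$ we have
$\ip{Z_iZ_j^\top}{A}=\ip{Z_i}{AZ_j}=0$. Hence
$\proj_{\bV}(ZZ^\top)=I^{\sN}$.
\end{proof}

We say that an index $t$ \emph{dominates} a set $\sN\subseteq[r]$ if
$\sum_{i\in\sN}d_{i\bullet}\le d_{t\bullet}$. It \emph{dually dominates}
$\sN$ if $\sum_{j\in\sN}d_{\bullet j}\le d_{\bullet t}$. In both senses, $t$
dominates $\{t\}$, and domination passes to subsets. The case $k=1$ of
Proposition~\ref{prop:frames} gives a property of $D$ that general
triangular matrices do not have.

\begin{corollary}\label{cor:dominate}
If $\sum_{i\in\sN}d_{ij}\le d_{tj}$ for all $j\in\sN$, then $t$ dominates
$\sN$. Dually, if $\sum_{j\in\sN}d_{ij}\le d_{it}$ for all $i\in\sN$, then
$t$ dually dominates $\sN$.
\end{corollary}

\section{Exact Carath\'eodory numbers}
\label{sec:numbers}

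Carath\'eodory numbers are constant on orbits. We write $\kappa_{\sB}$ for
the value of $\kappa_{\cK}(\cdot)$ on $\sO_{\sB}$, and $\kappa^*_{\sB}$ for
the value of $\kappa_{\cK^*}(\cdot)$ on $\sO^*_{\sB}$.

\subsection{A formula for the Carath\'eodory number}

We begin by finding how many extreme rays from each orbit can occur in a
decomposition of a given point.

\begin{proposition}\label{prop:types}
Let $m_1,\dotsc,m_r$ be nonnegative integers. A matrix $X\in\sO_{\sB}$ is a
sum with exactly $m_i$ terms from $\sO_{\{i\}}$ for each $i$ if and only if
$m$ vanishes outside $\sB$ and
\begin{equation}\label{eq:primal}
\sum_{i\in\sB}(m_i-1)\,d_{ij}\ge0\quad\forall j\in\sB .
\end{equation}
Dually, $Y\in\sO^*_{\sB}$ is a sum with exactly $m_j$ terms from
$\sO^*_{\{j\}}$ for each $j$ if and only if $m$ vanishes outside $\sB$ and
\begin{equation}\label{eq:dual}
\sum_{j\in\sB}d_{ij}\,(m_j-1)\ge0\quad\forall i\in\sB .
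\end{equation}
\end{proposition}

\begin{proof}
The group $\bT_{++}$ preserves each $\sO_{\{i\}}$. So either all points of
$\sO_{\sB}$ have such a decomposition or none has. Let $t_1,\dotsc,t_k$ list
each index $i$ exactly $m_i$ times.

Suppose that $I^{\sB}=\sum_aR(a)^\top R(a)$ with $R(a)\in\bT_{t_a\bullet}$.
The trace of the $j$-th diagonal block is $\sum_a\|R(a)_j\|^2$, so
\begin{equation}\label{eq:support}
R(a)_j=0\quad\text{for all $a$ and all } j\notin\sB .
\end{equation}
If every $R(a)_{t_a}$ is nonzero, then every $t_a$ lies in $\sB$, and
Proposition~\ref{prop:frames} gives \eqref{eq:primal}. By \eqref{eq:rays},
this proves necessity.

Conversely, let $m$ vanish outside $\sB$ and satisfy \eqref{eq:primal}.
Proposition~\ref{prop:frames} provides $R(a)\in\bT_{t_a\bullet}$ with
$I^{\sB}=\sum_aR(a)^\top R(a)$, and these satisfy \eqref{eq:support}.
Whenever the block $R(a)_{t_a}$ is zero, replace it by $\epsilon$ times the
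identity, with $\epsilon>0$. The new sum $X_\epsilon$ has $m_i$ terms from
$\sO_{\{i\}}$ for each $i$. It lies in $\bV^{\sB}$ because all $t_a$ lie in
$\sB$, and it tends to $I^{\sB}$ as $\epsilon\to0$. By
Proposition~\ref{prop:faces}(iii), $X_\epsilon\in\sO_{\sB}$ for small
$\epsilon$. Hence all points of $\sO_{\sB}$ have the required decomposition.

In the dual case, the trace of the $i$-th diagonal block of
$\sum_a\proj_{\bV}(C(a)C(a)^\top)$ is $\sum_a\|C(a)_i\|^2$. The same
argument therefore applies with $C(a)$ in place of $R(a)$, using the dual
half of Proposition~\ref{prop:frames}.
\end{proof}

\begin{theorem}\label{thm:main}
For any Ishi representation $\sK$ of a homogeneous convex cone of rank $r$,
\[
\kappa_{\cK}=\max_{\sB\subseteq[r]}\kappa_{\sB}
\quad\text{and}\quad
\kappa_{\cK^*}=\max_{\sB\subseteq[r]}\kappa^*_{\sB},
\]
and the Carath\'eodory number $\kappa_{\sB}$ at the points of $\sO_{\sB}$
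equals each of the following:
\begin{enumerate}[label=(\roman*)]
\item the minimum of $\sum_{i\in\sB}m_i$ over the nonnegative integer
solutions of \eqref{eq:primal};
\item the least number of parts in a partition of $\sB$ in which each part
is dominated by some index in $\sB$.
\end{enumerate}
Dually, $\kappa^*_{\sB}$ is given by (i) with \eqref{eq:dual} in place of
\eqref{eq:primal}, and by (ii) with dual domination.
\end{theorem}

In (ii), the same index may dominate several parts.

\begin{proof}
The orbits cover the two cones, which gives the two maxima. Description (i)
follows from Proposition~\ref{prop:types}.

Suppose that $\sB$ is partitioned into $\sN_1,\dotsc,\sN_k$, with $\sN_a$
dominated by $t_a\in\sB$. Adding the defining inequalities gives
$\sum_{i\in\sB}d_{i\bullet}\le\sum_ad_{t_a\bullet}$. So the multiplicities
$m_i=|\{a\mid t_a=i\}|$ solve \eqref{eq:primal} and have sum $k$.

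Conversely, let $m$ solve \eqref{eq:primal}, and let $t_1,\dotsc,t_k$ list
each $i\in\sB$ exactly $m_i$ times. Start with empty sets
$\sN_1,\dotsc,\sN_k$. We insert the elements of $\sB$ in increasing order,
keeping each $\sN_a$ dominated by $t_a$. When $j$ is to be inserted, the
sets $\sN_a$ partition $\{i\in\sB\mid i<j\}$, so
\[
\sum_{a=1}^k\Bigl(d_{t_aj}-\sum_{i\in\sN_a}d_{ij}\Bigr)
=1+\sum_{i\in\sB}(m_i-1)\,d_{ij}\ge1 .
\]
Hence some $a$ satisfies $d_{t_aj}\ge1+\sum_{i\in\sN_a}d_{ij}$. For this
$a$, consider the inequalities
\[
\sum_{i\in\sN_a\cup\{j\}}d_{il}\le d_{t_al} .
\]
We have just verified the one with $l=j$. Those with $l\in\sN_a$ hold
because $d_{jl}=0$ and $t_a$ dominates $\sN_a$. By
Corollary~\ref{cor:dominate}, $t_a$ dominates $\sN_a\cup\{j\}$, and we
insert $j$ into $\sN_a$. The process ends with a partition as in (ii) that
has at most $k$ nonempty parts.

For the dual cone, transpose $D$, insert the elements in decreasing order,
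and use the dual half of Corollary~\ref{cor:dominate}.
\end{proof}

A direct sum of homogeneous cones has an Ishi representation with block
diagonal dimension matrix. The programs in (i) then split, so $\kappa_{\sB}$
and $\kappa^*_{\sB}$ are additive over the summands. At the other extreme,
when no block is trivial, the programs have a closed-form solution.

\begin{corollary}
If $d_{ij}\ne0$ for all $i<j$, then
\[
\kappa_{\cK}=\max_{i\le j}
\Bigl\lceil\frac{1}{d_{ij}}\sum_{l=i}^jd_{lj}\Bigr\rceil
\quad\text{and}\quad
\kappa_{\cK^*}=\max_{i\le j}
\Bigl\lceil\frac{1}{d_{ij}}\sum_{l=i}^jd_{il}\Bigr\rceil .
\]
\end{corollary}

\begin{proof}
Let $i=\min\sB$. By Corollary~\ref{cor:dominate},
$d_{l\bullet}\le d_{i\bullet}$ for all $l\ge i$. So \eqref{eq:primal} has an
optimal solution supported on $\{i\}$, and
$\kappa_{\sB}=\max_{j\in\sB}\lceil\sum_{l\in\sB}d_{lj}/d_{ij}\rceil$. For
fixed $i$ this is largest when $\sB=\{i,\dotsc,r\}$. The dual formula
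follows in the same way, using $\max\sB$.
\end{proof}

\subsection{The gap between rank and Carath\'eodory number}
\label{sec:gap}

The \emph{gap} of a face, including $\cK$ itself, is its rank minus its
Carath\'eodory number. Put
\[
\delta(\sB)=|\sB|-\kappa_{\sB}\quad\text{and}\quad
\delta^*(\sB)=|\sB|-\kappa^*_{\sB} .
\]
Disjoint subsets of $\sB$ can be completed to a partition by singletons. So
Theorem~\ref{thm:main}(ii) says that
\begin{equation}\label{eq:delta}
\delta(\sB)=\max\sum_a(|\sN_a|-1),
\end{equation}
where the maximum is over families of disjoint nonempty sets
$\sN_a\subseteq\sB$, each dominated by an index in $\sB$. Thus $\delta$ is
nonnegative and monotone under inclusion, and $\delta(\sB)=0$ exactly when
no index in $\sB$ dominates a two-element subset of $\sB$. The same
statements hold for $\delta^*$ and dual domination.

By Theorem~\ref{thm:main} applied to $\sF_{\sS}$, the gap of this face is
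\begin{equation}\label{eq:gamma}
\gamma(\sS)=\min_{\sE\subseteq[r]}\bigl(|\sE|+\delta(\sS\setminus\sE)\bigr).
\end{equation}
In particular, $\sF_{\sS}$ has gap zero if and only if $\delta(\sS)=0$.
Likewise, $\sF^*_{\sS}$ has gap zero if and only if $\delta^*(\sS)=0$.

This contains Chua's criterion. Indeed, by Corollary~\ref{cor:dominate},
$d_{ij}\ne0$ implies $d_{ik}\ge d_{jk}$ for all $k$. By the same corollary,
$i$ dominates $\{j,k\}$ with $j<k$ exactly when $d_{ij}\ne0$ and
$d_{ik}>d_{jk}$, and these conditions force $i<j$. So $\delta([r])=0$ is
equivalent to \eqref{eq:Chua}. The next theorem extends the local nature of
this criterion to all gaps. Put
\[
\varphi(g)=\sum_{h=1}^g3h\binom{g+2h}{3h},\qquad\text{so that }\varphi(1)=3 .
\]

\begin{theorem}\label{thm:gap}
Let $\sK$ be a homogeneous convex cone of rank $r$, and let $g\ge1$ be an
integer.
\begin{enumerate}[label=(\roman*)]
\item For $\sB\subseteq[r]$, we have $\delta(\sB)\ge g$ if and only if
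$\delta(\sW)\ge g$ for some $\sW\subseteq\sB$ with $|\sW|\le3g$.
\item We have $\kappa_{\cK}\le r-g$ if and only if some face of $\cK$ of
rank at most $\varphi(g)$ has gap at least $g$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both conditions are sufficient, because $\delta$ and $\gamma$ are monotone.

Let $\delta(\sB)\ge g$. By shrinking and discarding sets in an optimal
family in \eqref{eq:delta}, we obtain $p\le g$ disjoint sets $\sN_a$ of size
at least $2$ with $\sum_a(|\sN_a|-1)=g$. Let $\sW$ consist of their $g+p$
elements and one dominating index in $\sB$ for each set. Then
$|\sW|\le g+2p\le3g$ and $\delta(\sW)\ge g$. This proves (i).

Now let $\gamma([r])\ge g$, and fix $h\in[g]$. By \eqref{eq:gamma} and (i),
each $\sE\subseteq[r]$ with $|\sE|\le g-h$ is disjoint from some $\sW$ with
$|\sW|\le3h$ and $\delta(\sW)\ge h$. Choose an inclusion-minimal family
$\mathfrak{W}_h$ of such sets $\sW$ that serves all these $\sE$. By
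minimality, for each $\sW\in\mathfrak{W}_h$ there is a set $\sE_{\sW}$ of
size at most $g-h$ that is disjoint from $\sW$ and meets every other member
of $\mathfrak{W}_h$.

Bollob\'as's theorem \cite{Bol65} states that a system of pairs of sets
$(A_s,B_s)$ with $|A_s|\le a$, $|B_s|\le b$, and $A_s\cap B_t=\emptyset$
exactly when $s=t$, has at most $\binom{a+b}{a}$ members. Hence
$|\mathfrak{W}_h|\le\binom{g+2h}{3h}$. The union $\sS$ of all members of
$\mathfrak{W}_1,\dotsc,\mathfrak{W}_g$ therefore has at most $\varphi(g)$
elements. If $|\sE|<g$, then $\sS\setminus\sE$ contains a member of
$\mathfrak{W}_{g-|\sE|}$, so $|\sE|+\delta(\sS\setminus\sE)\ge g$. By
\eqref{eq:gamma}, $\gamma(\sS)\ge g$.
\end{proof}

\subsection{An upper bound on the rank}

\begin{theorem}\label{thm:dimension}
Let $\sK$ be a homogeneous convex cone of rank $r\ge2$ and dimension $N$,
and let $k=\kappa_{\cK}$. Then $k\ge2$ and
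\begin{equation}\label{eq:dimension}
N+1\ge(k+1)\Bigl(\frac{k}{k-1}\Bigr)^{r-k}.
\end{equation}
In particular, $r\le k(1+\ln(N/k))$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item for $k=2$, equality in \eqref{eq:dimension} is attained in every rank
$r\ge2$;
\item for every $k\ge2$, there are homogeneous convex cones of arbitrarily
large rank with $\kappa_{\cK}=\kappa_{\cK^*}=k$ and
$r\ge\frac13k(1+\ln(N/k))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $N\ge r\ge2$, an interior point lies on no extreme ray, so $k\ge2$.
Put $f(\sB)=\sum_{i,j\in\sB}d_{ij}$, so that $f([r])=N$ and
$f(\sB)\ge|\sB|$.

Let $|\sB|>k$, and take a nonnegative integer solution $m$ of
\eqref{eq:primal} with $\sum_{i\in\sB}m_i\le k$. Then $(m_i-1)_{i\in\sB}$ is
nonzero. The matrix $(d_{ij})_{i,j\in\sB}$ is invertible, so one of the
inequalities \eqref{eq:primal} is strict. Adding them gives
\[
f(\sB)+1\le\sum_{i\in\sB}m_i\sum_{j\in\sB}d_{ij}\le k\sum_{j\in\sB}d_{tj},
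\]
where $t\in\sB$ is chosen to maximize the last sum. Hence
\[
f(\sB\setminus\{t\})+1\le f(\sB)+1-\sum_{j\in\sB}d_{tj}
\le\frac{k-1}{k}\,\bigl(f(\sB)+1\bigr).
\]
Starting from $[r]$, we reach in $r-k$ such steps a set of size $k$, on
which $f+1\ge k+1$. This proves \eqref{eq:dimension}. The bound on $r$
follows from $\ln(k/(k-1))\ge1/k$ and $(N+1)/(k+1)\le N/k$.

For (i), let $Q$ have all arcs $i\to j$ with $1\le i<j\le r$ except
$r-1\to r$. Its paths correspond to the nonempty subsets of $[r]$ that do
not contain both $r-1$ and $r$. So $\dim\sK_Q=3\cdot2^{r-2}-1$. Sorting
paths by their first arc shows that each $i\le r-2$ dominates
$\{i+1,\dotsc,r\}$. If $|\sB|\ge3$, then $i=\min\sB\le r-2$, and $i$
dominates both $\{i\}$ and $\sB\setminus\{i\}$. Thus $\kappa_{\sB}\le2$ for
all $\sB$, and the Carath\'eodory number is $2$.

For (ii), let $Q$ have all arcs $i\to j$ with $1\le i<j\le t$, where
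$t\ge2$. Then $\dim\sK_Q=2^t-1$. Each index dominates the set of all larger
indices and, sorting paths by their last arc, dually dominates the set of
all smaller ones. As before, the closure and the dual of $\sK_Q$ have
Carath\'eodory number $2$. Let $\sK$ be the direct sum of
$q=\lfloor k/2\rfloor$ copies of $\sK_Q$, with one more half-line if $k$ is
odd. Then $\kappa_{\cK}=\kappa_{\cK^*}=k$ and $N\le q2^t\le k2^{t-1}$, so
$k(1+\ln(N/k))\le kt$. Since $q\ge k/3$, the rank is
$r=k+q(t-2)\ge kt/3$.
\end{proof}

\subsection{The complexity of the formula}

In this subsection the input is an integer $k$ and an Ishi representation,
given by rational bases of the spaces $\bV_{ij}$.

\begin{theorem}\label{thm:complexity}
Deciding whether $\kappa_{\cK}(I_n)\le k$ is NP-complete. Deciding whether
$\kappa_{\cK}\ge k$ is $\Sigma_2^p$-complete. For each fixed $g$, whether
$\kappa_{\cK}=r-g$ can be decided in polynomial time.
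\end{theorem}

\begin{proof}
An optimal solution of \eqref{eq:primal} has entries at most $r$. So
Theorem~\ref{thm:main} places the first two problems in NP and in
$\Sigma_2^p$. The last assertion follows from Theorem~\ref{thm:gap}(ii), by
computing $\gamma(\sS)$ for all $\sS$ of size at most $\varphi(g+1)$.

For hardness, let $\mathfrak{S}$ be a list of subsets of a finite set $\sU$,
with repetitions allowed. Let $Q$ have as vertices the entries of
$\mathfrak{S}$, followed by the elements of $\sU$, with an arc $\sS\to u$
whenever $u\in\sS$. Proposition~\ref{prop:paths} constructs $\sK=\sK_Q$ in
polynomial time. If $\sB$ consists of a sublist $\mathfrak{S}'$ and a set
$\sU'\subseteq\sU$, then \eqref{eq:primal} reads
\[
m_{\sS}\ge1\quad(\sS\in\mathfrak{S}'),\qquad
m_u+\sum_{\sS\in\mathfrak{S}',\ \sS\ni u}(m_{\sS}-1)\ge1\quad(u\in\sU').
\]
So $\kappa_{\sB}-|\mathfrak{S}'|$ is the least number of sets, taken from
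$\mathfrak{S}'$ and the singletons, that cover $\sU'$. Taking all vertices
for $\sB$ gives a reduction from the NP-complete set cover problem
\cite{Karp72} to the first problem.

For fixed $\mathfrak{S}'$, the number $\kappa_{\sB}$ is largest when
$\sU'=\sU$. Hence
\begin{equation}\label{eq:interdiction}
\kappa_{\cK}=|\mathfrak{S}|+\max_{\mathfrak{E}\subseteq\mathfrak{S}}
\bigl(c(\mathfrak{E})-|\mathfrak{E}|\bigr),
\end{equation}
where $c(\mathfrak{E})$ is the least size of a cover of $\sU$ by singletons
and entries that remain after $\mathfrak{E}$ is deleted.

Let $\Phi(x_1,\dotsc,x_p,y_1,\dotsc,y_q)$ be a Boolean formula in
conjunctive normal form, with a nonempty set $\sZ$ of clauses. It is
$\Sigma_2^p$-complete to decide whether some assignment of the $x_i$ makes
$\Phi$ false for all assignments of the $y_j$ \cite{Sto76,Wra76}. For a
literal $\ell$, let $\sZ_\ell$ be the set of clauses containing it. Let
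$\sU$ be the disjoint union of $\sZ$ and the following \emph{cells}: a
singleton $\{u_j\}$ for each $y_j$, and a six-element set $\sG_i$ for each
$x_i$. Split $\sG_i$ into two triples $\sG_{x_i}$ and $\sG_{\neg x_i}$. The
list $\mathfrak{S}$ consists of
\begin{enumerate}[label=(\alph*)]
\item one copy of $\sG_\ell\cup\sZ_\ell$ for each $i$ and each
$\ell\in\{x_i,\neg x_i\}$;
\item $|\sU|$ copies of $\{u_j\}\cup\sZ_\ell$ for each $j$ and each
$\ell\in\{y_j,\neg y_j\}$;
\item $|\sU|$ copies of $\sZ$ and of each two-element subset of each
$\sG_i$.
\end{enumerate}

If $\mathfrak{E}$ contains all copies of a set in (b) or (c), then
$c(\mathfrak{E})-|\mathfrak{E}|\le0<c(\emptyset)$. Deleting only some of the
copies does not change $c$. So in \eqref{eq:interdiction} we may assume that
only sets in (a) are deleted. Let $e_i\in\{0,1,2\}$ be the number of deleted
sets that belong to $x_i$.

Covering $\sG_i$ takes two sets if $e_i=0$. It takes three if $e_i\ge1$,
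since two available sets then cover at most five of its elements, while
three pairs suffice. No available set meets two cells, so the least number
of sets that cover all cells is
\[
b(\mathfrak{E})=2p+q+|\{i\mid e_i\ge1\}| .
\]
As $\sZ$ is available,
$b(\mathfrak{E})\le c(\mathfrak{E})\le b(\mathfrak{E})+1$. Also
$b(\mathfrak{E})-|\mathfrak{E}|=2p+q-|\{i\mid e_i=2\}|$. Therefore
\begin{equation}\label{eq:threshold}
\kappa_{\cK}\ge|\mathfrak{S}|+2p+q+1
\end{equation}
holds if and only if $c(\mathfrak{E})>b(\mathfrak{E})$ for some
$\mathfrak{E}$ with all $e_i\le1$.

For such an $\mathfrak{E}$, we claim that $c(\mathfrak{E})=b(\mathfrak{E})$
if and only if the $x$-literals whose sets remain, together with one
suitably chosen literal of each $y_j$, meet every clause. Indeed, in a cover
of size $b(\mathfrak{E})$, every set meets a cell and exactly one set
contains $u_j$. So the clauses are covered by remaining sets in (a) and at
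most one set in (b) for each $j$. Conversely, given the literals, take their
sets and two pairs covering the triple of each deleted set. This is a cover
of size $b(\mathfrak{E})$.

If a set of $x$-literals cannot be completed in this way, then neither can
its subsets. So we may require $e_i=1$ for all $i$, and the remaining
literals then form an assignment of the $x_i$. Thus \eqref{eq:threshold}
holds exactly when some assignment of the $x_i$ makes $\Phi$ false for all
assignments of the $y_j$.
\end{proof}

\section{Applications to selfdual faces and sparse spectrahedral cones}
\label{sec:applications}

\subsection{Large selfdual faces}

Chua \cite[Theorem~5.3]{Chua25} proved that a homogeneous convex cone is
selfdual if and only if its closure and its dual cone both have gap zero.
Applied to a face, in the notation of Section~\ref{sec:gap}, this says that
\begin{equation}\label{eq:selfdual}
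\sF_{\sB}\text{ is selfdual}\iff\delta(\sB)=\delta^*(\sB)=0 .
\end{equation}
We combine this with the partition formula to show that small gaps force a
large selfdual face.

First we describe the extremal example. Take $n_1=n_2=n_3=4$ and $n_4=1$,
and identify $\bR^4$ with the quaternions. Let $\bV_{12}=\bR I_4$, let
$\bV_{13}=\bV_{23}$ consist of the left multiplications by purely imaginary
quaternions, and let $\bV_{14}=\bV_{24}=\bV_{34}=\bR^{4\times1}$. Conditions
\ref{V1} and \ref{V2} are immediate, and \ref{V3} holds because the
quaternion norm is multiplicative. The resulting cone $\sL$ has
\[
D=\begin{pmatrix}1&1&3&4\\0&1&3&4\\0&0&1&4\\0&0&0&1\end{pmatrix}.
\]
It satisfies \eqref{eq:Chua}, so $\bar{\sL}$ has gap $0$. For all $i<j<k$ we
have $d_{\bullet i}+d_{\bullet j}\le d_{\bullet k}$. Hence
$\delta^*(\sB)\ge1$ whenever $|\sB|\ge3$, and the faces of $\bar{\sL}^*$
with gap zero have rank at most $2$. The only dually dominated set
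containing $4$ is $\{4\}$, and $\{1,2,3\}$ is not dually dominated because
$1+1+3>4$. So $\kappa^*_{[4]}=3$, and $\bar{\sL}^*$ has gap $1$.

\begin{theorem}\label{thm:selfdual}
Let $\sK$ be a homogeneous convex cone of rank $r$, with $\kappa_{\cK}=r-g$
and $\kappa_{\cK^*}=r-g^*$. Let $\rho$ be the largest rank of a face of
$\cK$ with gap zero, and $\sigma$ the largest rank of a selfdual face of
$\cK$. Then
\[
r-2g\le\rho\le r-g\qquad\text{and}\qquad
r-2(g+g^*)\le\sigma\le r-\max\{g,g^*\}.
\]
For all integers $g,g^*\ge0$ and $r\ge\max\{1,4(g+g^*)\}$, there is a cone
that attains both lower bounds.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:faces}, it suffices to consider the faces
$\sF_{\sB}$. If $\delta(\sB)=0$, then $|\sB|=\kappa_{\sB}\le r-g$. If
$\delta^*(\sB)=0$, then $|\sB|\le r-g^*$. With \eqref{eq:selfdual}, this
gives the upper bounds.

Choose $\sB$ with $\kappa_{\sB}=r-g$. Take a maximal family of disjoint
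two-element subsets of $\sB$, each dominated by an index in $\sB$. By
\eqref{eq:delta}, it has at most $\delta(\sB)$ members. Remove their
elements from $\sB$ to obtain $\sB_1$. By maximality, $\delta(\sB_1)=0$.
Moreover,
\[
|\sB_1|\ge|\sB|-2\delta(\sB)=2(r-g)-|\sB|\ge r-2g .
\]
This is the lower bound on $\rho$. Dually, there is a set $\sB_2$ with
$\delta^*(\sB_2)=0$ and $|\sB_2|\ge r-2g^*$. By monotonicity, $\delta$ and
$\delta^*$ both vanish on $\sB_1\cap\sB_2$, which has at least $r-2(g+g^*)$
elements. The lower bound on $\sigma$ follows from \eqref{eq:selfdual}.

For sharpness, take the direct sum of $g$ copies of an Ishi representation
of $\sL^*$, $g^*$ copies of $\sL$, and $r-4(g+g^*)$ half-lines. By
additivity, its closure and its dual have gaps $g$ and $g^*$. A set $\sB$
with $\delta(\sB)=0$ contains at most two of the four indices of each copy
of $\sL^*$. A set with $\delta^*(\sB)=0$ contains at most two indices of
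each copy of $\sL$. Hence $\rho\le r-2g$ and $\sigma\le r-2(g+g^*)$.
\end{proof}

\subsection{Duals of homogeneous sparse spectrahedral cones}

Let $G$ be a graph on $[r]$. Take all $n_i=1$ and, for $i<j$, take
$\bV_{ij}=\bR$ if $ij$ is an edge and $\bV_{ij}=\{0\}$ otherwise. Then
$\cK^*$ is the cone of partial matrices with pattern $G$ that have a
positive semidefinite completion. Conditions \ref{V1}--\ref{V3} say that
adjacent vertices $i<j$ have the same neighbours among the vertices larger
than $j$. Graphs that admit such a labelling are called homogeneous chordal.
For them, Chua \cite[Theorem~5.4 and Corollary~5.5]{Chua25} showed that
$\kappa_{\cK}=r$, and that $\kappa_{\cK^*}=r$ exactly when $\sK$ is a direct
sum of positive definite cones. Theorem~\ref{thm:main} gives the value of
$\kappa_{\cK^*}$ for all of these graphs.

\begin{corollary}
Let $G$ be a homogeneous chordal graph, labelled as above. Then
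$\kappa^*_{\sB}$ is the sum of the clique numbers of the connected
components of the subgraph induced by $\sB$. Consequently, $\kappa_{\cK^*}$
is the largest number of vertices in an induced subgraph of $G$ that is a
disjoint union of cliques.
\end{corollary}

\begin{proof}
The system \eqref{eq:dual} splits over the components, so assume that $\sB$
induces a connected graph, with clique number $\omega$. For $i\in\sB$, the
set $\sU_i=\{j\in\sB\mid d_{ij}=1\}$ is a clique, and it contains every
clique in $\sB$ with least vertex $i$. So $\omega=\max_i|\sU_i|$. The system
\eqref{eq:dual} reads $\sum_{j\in\sU_i}m_j\ge|\sU_i|$ for $i\in\sB$, which
gives $\kappa^*_{\sB}\ge\omega$.

Adjacent vertices $i<j$ in $\sB$ satisfy $\max\sU_i=\max\sU_j$. By
connectedness, every $\sU_i$ contains $t=\max\sB$. So $m_t=\omega$, with all
other entries zero, is a solution, and $\kappa^*_{\sB}=\omega$.

For arbitrary $\sB$, choosing a largest clique in each component gives an
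induced disjoint union of cliques with $\kappa^*_{\sB}$ vertices. If $\sB$
itself induces a disjoint union of cliques, then $\kappa^*_{\sB}=|\sB|$.
Maximizing over $\sB$ proves the second assertion.
\end{proof}

\end{document}
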